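# JACKKNIFE EMPIRICAL LIKELIHOOD WITH MORE PARAMETERS THAN OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The jackknife empirical likelihood (JEL) reduces a U-statistic of order $k$ to $n$ pseudo values. This suggests that, without sparsity, the number $p$ of parameters must stay below $n$. We show that it can be almost $n^k$. We consider just-identified U-type estimating equations that are smooth and monotone in a linear index, under a curvature condition and moment conditions of all orders. Their behavior is governed by an effective dimension $D_n$, whose order lies between $1+p/n^{k-1}$ and $p$, depending on the design. If $D_n=O(n^{1-\gamma})$ for some $\gamma>0$, the root of the equations attains the minimax rate $(D_n/n)^{1/2}$. For a fixed number of nondegenerate contrasts, the profile JEL ratio obeys Wilks' theorem when $D_n=o(n^{1/2})$, and this threshold is sharp. Recentering by a generalized jackknife extends Wilks' theorem to $D_n=O(n^{1-\gamma})$. In the most favorable designs, these conditions read $p=o(n^{k-1/2})$ and $p=O(n^{k-\gamma})$. The profile is taken over the whole parameter space for least squares and for pairwise logit and probit models, and over a neighborhood of the estimator in general.

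*Key words and phrases:* Dyadic data, effective dimension, estimating equations, jackknife empirical likelihood, U-statistics, Wilks' theorem.

## 1. Introduction

Many regression models describe pairs or larger tuples of subjects, and are fitted by solving estimating equations with a U-statistic structure. Let $X_1,\ldots,X_n$ be independent and identically distributed (i.i.d.), and fix $k\ge1$. Let $I$ range over the $N=n(n-1)\cdots(n-k+1)$ ordered $k$-tuples of distinct indices, and write $X_I$ for the corresponding observations. We study

$$U_n(\theta)=\frac1N\sum_I Z_I\,\psi(X_I,Z_I^\top\theta)=0,\tag{1.1}$$

where $Z_I=Z(X_I)\in\mathbb R^p$ is the covariate vector of the tuple and $\psi$ is a scalar residual function. The target $\theta_0$ satisfies $EU_n(\theta_0)=0$; no regression model is assumed to be correct. Examples include probabilistic index models (Thas et al. (2012); De Neve and Thas (2015)) and linear, logit and probit regressions for dyadic data. There are about $n^k$ terms in (1.1), but only $n$ independent observations. We ask which of these numbers limits the dimension $p$.

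For ordinary estimating equations ($k=1$), normal inference on a coordinate can fail once $p$ is of order $n^{1/2}$ (Portnoy (1988)). A jackknife correction reaches almost $n^{2/3}$ (Lin et al. (2024)), and higher-order corrections of smooth functionals reach almost $n$ (Koltchinskii and Li (2023); Chang and Kuchibhotla (2026)). Work on U-statistics and exchangeable arrays has likewise mostly taken $n$ as the relevant sample size, requiring $p=o(n)$ or sparsity (Fan et al. (2020); Chiang, Kato and Sasaki (2023)). There are signs that more is possible. Graham, Niu and Powell (2021) found that the rate of nonparametric dyadic regression depends on the covariate dimension of one subject, rather than that of a pair. For linear dyadic regression with many covariates, Guo, Toulis and Wang (2026) gave permutation tests under an invariance assumption on the errors.

Empirical likelihood (EL; Owen (1988)) yields confidence regions without a variance estimator. Jing, Yuan and Zhou (2009) adapted it to U-statistics through jackknife pseudo values, and Li, Xu and Zhou (2016) treated U-type equations of fixed dimension. Our starting point is Li et al. (2023), who proved an oracle property and Wilks' theorem for a penalized JEL with a diverging number of parameters. For EL in growing dimensions, see Hjort, McKeague and Van Keilegom (2009), Chen, Peng and Qin (2009) and Leng and Tang (2012). Shen and Xu (2026) recently reached $p=o\{(n/\log n)^{2/3}\}$ for testing the full parameter vector, and Chang et al. (2021) allow $p>n$ under sparsity. The usual argument inverts the sample covariance matrix of the estimating functions or pseudo values. When $p\ge n$ this matrix is singular, and the JEL may vanish at $\theta_0$ itself.

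We show that the profile JEL nevertheless remains valid far beyond $p=n$. Assume that $\psi$ is smooth and monotone, and that the moment and curvature conditions of Section 2 hold. We define there an effective dimension $D_n$, which can be as small as $1+p/n^{k-1}$, and assume $D_n=O(n^{1-\gamma})$ for some $\gamma>0$. There are three main results, none of which requires sparsity.

(1). The root of (1.1) converges at the rate $(D_n/n)^{1/2}$, which is minimax over the models considered.

(2). For a fixed number of nondegenerate contrasts, the profile JEL ratio is asymptotically noncentral chi-square. The noncentrality vanishes if $D_n=o(n^{1/2})$ and the asymptotic covariance matrix of the contrasts is bounded away from singularity. It need not vanish if $D_n\asymp n^{1/2}$. In the most favorable designs, the classical barrier $p\asymp n^{1/2}$ thus moves to $p\asymp n^{k-1/2}$.

(3). A recentered JEL obeys Wilks' theorem for such contrasts throughout the range $D_n=O(n^{1-\gamma})$, which permits $p\asymp n^{k-\gamma}$.

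In (2) and (3), the profile is global for least squares and for logit and probit models with $k\le2$. In general it is taken over a neighborhood of the estimator. To our knowledge, these are the first Wilks theorems for nonlinear U-type regression equations with more unpenalized parameters than observations. Our equations are more structured than those of Li et al. (2023), who allow general kernels and over-identification.

Section 2 treats the estimator and the JEL ratio. Section 3 introduces the recentered JEL and discusses variable selection. Section 4 shows that the thresholds are sharp, and Section 5 gives applications. Complete proofs are in the Supplementary Material at the end of the paper.

## 2. JEL with More Parameters than Observations

The law of $X_1$, the dimension $p$, and the functions $Z$ and $\psi$ may depend on $n$, but the constants $c,C,C_s>0$ do not. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\xi\|_s=(E\|\xi\|^s)^{1/s}$. A variable has *bounded moments* if $\|\xi\|_s\le C_s$ for all $s\ge2$. Put $\psi_I(t)=\psi(X_I,Z_I^\top\theta_0+t)$. The subscript $*$ denotes the tuple $(1,\ldots,k)$.

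**C1.** There are numbers $L_0=1$ and $L_1,\ldots,L_k\ge1$, possibly depending on $n$, such that
$$\|u^\top Z_*\|_s\le C_sL_{|S|}^{1/2}$$
for every $s\ge2$, every $S\subset\{1,\ldots,k\}$, and every measurable function $u$ of $(X_i)_{i\in S}$ with $\|u\|\le1$.

Thus $L_j$ measures how well a unit vector can be aligned with $Z_*$ by someone who sees $j$ members of the tuple. Define the *effective dimension*

$$D_n=L_1+\frac{L_2}{n}+\cdots+\frac{L_k}{n^{k-1}}.\tag{2.1}$$

**C2.** The function $\psi(x,\cdot)$ is nonincreasing and infinitely differentiable, and $\sup_{|t|\le1}|\psi_*^{(j)}(t)|$ has bounded moments for each $j\ge0$. For a fixed $M\in[1,\infty]$, $\sup_{|t|\le M+1}|\psi_*'(t)|$ has bounded moments and
$$\lambda_{\min}\{E(\rho_*Z_*Z_*^\top)\}\ge c,\qquad\text{where }\ \rho_I=\inf_{|t|\le M+1}|\psi_I'(t)|.$$

**C3.** $D_n\le Cn^{1-\gamma}$ for a fixed $\gamma\in(0,1]$.

For $S=\emptyset$, Condition C1 is the familiar bound on the moments of linear combinations of the covariates. That bound alone gives C1 with $L_j=p$ for $j\ge1$. Condition C2 forces $L_k\ge cp$, but the other $L_j$ may be bounded, in which case $D_n\asymp1+p/n^{k-1}$.

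Let $\hat\theta$ be the root of (1.1), set to zero if there is no unique root. Define
$$J=-E\{\psi_*'(0)Z_*Z_*^\top\},\qquad \varphi_i=nJ^{-1}E\{U_n(\theta_0)\mid X_i\},\qquad\bar\varphi=\frac1n\sum_{i=1}^n\varphi_i .$$
Here $\varphi_i$ is the influence function from the fixed-dimensional theory.

**Theorem 1.** *Under Conditions* C1–C3, *equation* (1.1) *has a unique root with probability tending to one, and the following hold for every $\eta>0$.*

(i) $\|\hat\theta-\theta_0\|=O_p\{(D_n/n)^{1/2}\}$ *and* $\max_I|Z_I^\top(\hat\theta-\theta_0)|=O_p\{n^\eta(D_n/n)^{1/2}\}$.

(ii) *There is a nonrandom vector $b_n$ with $\|b_n\|\le CD_n/n$ such that, for any nonrandom unit vectors $a=a_n$,*
$$a^\top(\hat\theta-\theta_0)=a^\top\bar\varphi+a^\top b_n+O_p(n^{\eta-1}D_n^{1/2}).$$

(iii) *Suppose that $\psi(X_I,t)=Y_I-t$, that $Z_I$ depends only on components $x_i$ of $X_i$, $i\in I$, and that $E(Y_I\mid x_i,i\in I)=Z_I^\top\theta_0$. Then we can take $b_n=0$.*

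Let $U_{n-1}^{(-i)}(\theta)$ be the statistic (1.1) computed without $X_i$. The pseudo values and the JEL ratio are

$$\widehat V_i(\theta)=nU_n(\theta)-(n-1)U_{n-1}^{(-i)}(\theta),$$

$$\mathcal R(\theta)=\sup\Big\{\prod_{i=1}^n n\pi_i:\ \pi_i\ge0,\ \sum_{i=1}^n\pi_i=1,\ \sum_{i=1}^n\pi_i\widehat V_i(\theta)=0\Big\},\tag{2.2}$$

with $\sup\emptyset=0$. If the pseudo values at $\theta_0$ are linearly independent, then $\mathcal R(\theta_0)=0$. However, $\mathcal R$ equals one at a root of (1.1), so profiling remains meaningful.

Let $A$ be a nonrandom $q\times p$ matrix with $AA^\top=I_q$, where $q$ is fixed. For $\beta\in\mathbb R^q$, define

$$\ell(\beta)=-2\log\sup\{\mathcal R(\theta):\theta\in\Theta_n,\ A\theta=\beta\},\qquad \Theta_n=\Big\{\theta:\max_I|Z_I^\top(\theta-\hat\theta)|\le M\Big\}.\tag{2.3}$$

If $M=\infty$, as for least squares, then $\Theta_n=\mathbb R^p$. Put $\Sigma_n=\operatorname{Var}(A\varphi_1)$. We require nondegeneracy only of the $q$ contrasts of interest.

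**C4.** $\lambda_{\min}(\Sigma_n)\ge cn^{\gamma'-1}D_n$ for a fixed $\gamma'>0$.

Under C3, this holds whenever $\lambda_{\min}(\Sigma_n)\ge c$. Define
$$Q_n(\beta)=n(A\hat\theta-\beta)^\top\Sigma_n^{-1}(A\hat\theta-\beta),\qquad\nu_n=n(Ab_n)^\top\Sigma_n^{-1}Ab_n .$$
Let $\chi_q^2(\nu)$ denote the noncentral chi-square law. Convergence to $\chi_q^2(\infty)$ means divergence in probability.

**Theorem 2.** *Under Conditions* C1–C4, *for every fixed $\Lambda_0>0$,*
$$\sup_{\beta\in\mathbb R^q}\big|\min\{\ell(\beta),\Lambda_0\}-\min\{Q_n(\beta),\Lambda_0\}\big|\xrightarrow{p}0.\tag{2.4}$$
*If $\nu_n\to\nu\in[0,\infty]$, then $\ell(A\theta_0)\xrightarrow{d}\chi_q^2(\nu)$. Hence $\ell(A\theta_0)\xrightarrow{d}\chi_q^2$ if and only if $\nu_n\to0$. This holds in each of the following cases:*

(a) *$\lambda_{\min}(\Sigma_n)\ge c$ and $D_n=o(n^{1/2})$;*

(b) *the correctly specified linear model of Theorem* 1(iii).

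*If $k\le2$ and $|\psi|+|\partial\psi/\partial t|\le C$, all these statements also hold with $\Theta_n$ replaced by $\mathbb R^p$.*

**Remark 1.** The proof of Lemma 1 below gives $\operatorname{tr}\operatorname{Var}(\varphi_1)\le CL_1$. The customary assumption that the whole matrix $\operatorname{Var}(\varphi_1)$ has eigenvalues bounded away from zero therefore forces $D_n\ge cp$, and excludes the regime $p>n$. The same bound shows that C4 is a real restriction: at most $O(L_1)$ coordinates of $\varphi_1$ have variance bounded away from zero. Some such condition is needed, because the JEL can lose its chi-square limit when higher Hoeffding components are not negligible (Matsushita and Otsu (2021)).

## 3. Recentered JEL

By Theorems 1 and 2, the JEL region has the correct size and shape throughout C3, and only its location can be wrong. We correct the location with the generalized jackknife of Schucany, Gray and Owen (1971), computed on split samples as in Dhaene and Jochmans (2015).

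Fix an integer $K>k/\gamma$. For $j=1,\ldots,K$, take $j$ disjoint blocks of $m_j=\lfloor n/j\rfloor$ observations. Solve (1.1) within each block, and let $\bar\theta_j$ be the average of the $j$ roots. Define

$$\tilde\theta=\sum_{j=1}^Kc_j\bar\theta_j,\qquad c_j=\prod_{i\ne j}\frac{m_j}{m_j-m_i},\qquad\tilde\ell(\beta)=\ell(\beta+A\hat\theta-A\tilde\theta).\tag{3.1}$$

Computing $\tilde\theta$ takes $K(K+1)/2$ fits.

**Theorem 3.** *Under Conditions* C1–C3, *for every $\eta>0$,*
$$\max_{l\le p}|\tilde\theta_l-\theta_{0l}-\bar\varphi_l|=O_p(n^{\eta-1}D_n^{1/2}).$$
*If* C4 *also holds, then $n^{1/2}\Sigma_n^{-1/2}A(\tilde\theta-\theta_0)\xrightarrow{d}N(0,I_q)$ and, for every fixed $t\in\mathbb R^q$,*
$$\tilde\ell(A\theta_0+n^{-1/2}\Sigma_n^{1/2}t)\xrightarrow{d}\chi_q^2(\|t\|^2).$$
*The set $\Theta_n$ may be replaced by $\mathbb R^p$ under the last condition of Theorem* 2.

Taking $t=0$ shows that
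$$\{\beta:\tilde\ell(\beta)\le\chi^2_{q,1-\alpha}\}$$
is a confidence region for $A\theta_0$ with asymptotic level $1-\alpha$. It needs no estimate of $J$ or $\Sigma_n$.

Sparsity is not needed for this inference, but it can be recovered when present. Consider the hard-thresholding estimator, which minimizes
$$\|\theta-\tilde\theta\|^2+\tau_n^2\sum_{l=1}^p1(\theta_l\ne0)$$
and has support $\hat{\mathcal A}=\{l:|\tilde\theta_l|>\tau_n\}$. This differs from the penalized JEL of Li et al. (2023), about which we make no claim. Let $\mathcal A_0\neq\emptyset$ be the support of $\theta_0$, and put $\sigma_n^2=\max_l\operatorname{Var}(\varphi_{1l})$, which is bounded.

**Theorem 4.** *Assume Conditions* C1–C3. *Suppose that $\tau_n\ge n^\eta(\sigma_nn^{-1/2}+D_n^{1/2}/n)$ for some $\eta>0$, and that $\min_{l\in\mathcal A_0}|\theta_{0l}|\ge2\tau_n$. Then $P(\hat{\mathcal A}=\mathcal A_0)\to1$. Moreover, the conclusions of Theorems* 1–3 *for the submodel $\mathcal A_0$ hold for the statistics refitted on $\hat{\mathcal A}$, with* C4, *where required, imposed on that submodel.*

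The choice $\tau_n=n^{\eta-1/2}$ meets the requirement on $\tau_n$ for large $n$, so the signal strength needed does not grow with $p$.

## 4. Sharpness of the Dimension Conditions

The first result locates the point at which the uncorrected JEL can break down.

**Theorem 5.** *For every $k\ge1$, $\gamma\in(0,1]$ and sequence $2\le p\le n^{k-\gamma}$, there is a misspecified least squares problem satisfying* C1–C4, *with $M=\infty$, $q=1$, $\Sigma_n=k^2$ and $D_n=p/n^{k-1}+O(1)$, that has the following property. If $p/n^{k-1/2}\to\kappa\in[0,\infty]$, then*
$$\ell(A\theta_0)\xrightarrow{d}\chi_1^2\Big(\frac{4(k!)^2\kappa^2}{(k+1)^2}\Big).$$

In this problem, Wilks' theorem holds exactly when $p=o(n^{k-1/2})$. If $\kappa=\infty$, the coverage of the uncorrected region tends to zero, while that of the recentered region tends to $1-\alpha$.

**Theorem 6.** *Let $n\ge\max(2,k)$ and $n^{k-1}\le p\le n^k$. There are functions $Z,\psi$ and a family $\mathcal P$ of laws satisfying* C1–C2 *uniformly, with $D_n\asymp p/n^{k-1}$, such that*
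$$\inf_{\check\theta}\sup_{P\in\mathcal P}P\big\{\|\check\theta-\theta_0(P)\|^2\ge cD_n/n\big\}\ge\frac1{14},$$
*where the infimum is over all estimators and $c$ depends only on $k$.*

The rate in Theorem 1(i) is therefore optimal at every order of $D_n$ allowed by C3. At $D_n\asymp n$, no estimator of the vector $\theta_0$ is uniformly consistent. We do not claim that inference on a single contrast by other methods is impossible there.

## 5. Applications to Probabilistic Index and Dyadic Models

Let $\psi(X_I,t)=Y_I-\mu(t)$, where $Y_I\in[0,1]$ and $\mu$ is the logistic or standard normal distribution function. The probabilistic index model has $k=2$ and $Y_{(i,j)}=1(Y_i<Y_j)+1(Y_i=Y_j)/2$.

Suppose that C1 holds, $\|\theta_0\|\le C$, and $\lambda_{\min}(EZ_*Z_*^\top)\ge c$. For a unit vector $u$ and a large constant $R$, the Cauchy–Schwarz and Markov inequalities give $E\{(u^\top Z_*)^21(|Z_*^\top\theta_0|>R)\}\le c/2$. On the complementary event, $\rho_*$ is bounded below. Hence C2 holds for every finite $M$, and for $k=2$ the profile may be taken over $\mathbb R^p$. It remains to compute $D_n$. Below, $x_i\in\mathbb R^d$ is a subject-level covariate with $d\le n$ and $\|u^\top x_i\|_s\le C_s$ for all nonrandom unit vectors $u$.

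(a) *Interactions between subjects.* Let $Z_*=W(x_1\otimes\cdots\otimes x_k)$, where $W$ has orthonormal rows. Minkowski's inequality gives $\|Qx_i\|_s\le C_s\|Q\|_F$ for any nonrandom matrix $Q$, with $\|\cdot\|_F$ the Frobenius norm. Apply this conditionally to each argument on which $u$ does not depend, and use $\|x_i\|_s\le C_sd^{1/2}$ for the others. This gives $L_j=d^j$, so
$$D_n\le kd,\qquad\text{although }p\text{ may equal }d^k.$$
For example, let $k=2$, let the first coordinate of $x_i$ be one, and use the covariates $(x_{1l}x_{2m}-x_{1m}x_{2l})/\sqrt2$ for $l<m$. This is the usual probabilistic index model enlarged by all antisymmetric interactions. For contrasts satisfying C4, the recentered JEL is valid with $d\asymp n^{1-\gamma}$, that is, with $p\asymp n^{2-2\gamma}$.

(b) *Similarity covariates.* Let $Z_*$ consist of $x_2-x_1$ and the coordinatewise product of two attribute vectors $\tilde x_1$ and $\tilde x_2$, such as centered genotypes. Assume that $\tilde x_i$ has uniformly bounded entries and $\|u^\top\tilde x_i\|_s\le C_s$ for nonrandom unit $u$. Conditioning on either subject gives $L_1=d$ and $L_2=p$, so
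$$D_n=d+p/n.$$
If $\lambda_{\min}(\Sigma_n)\ge c$, the unmodified JEL is valid when $d=o(n^{1/2})$ and $p=o(n^{3/2})$. The recentered JEL is valid when $d\le n^{1-\gamma}$ and $p\le n^{2-\gamma}$.

(c) *Dyadic data.* Suppose that $(Y_{ij},Z_{ij})=F(\xi_i,\xi_j,\xi_{ij})$, where the $\xi_i$ and the $\xi_{ij}=\xi_{ji}$ are independent uniform variables on $[0,1]$. To place this in our framework, let $X_i$ contain $\xi_i$, a uniform label $r_i\in\{1,\ldots,n^3\}$, and uniform variables $u_{i,1},\ldots,u_{i,n^3}$, all independent. Put $\xi_{ij}=u_{i,r_j}+u_{j,r_i}$ modulo one. The labels are distinct with probability $1-O(1/n)$, and the array then has the required conditional law. Moreover, $(\xi_2,\xi_{12})$ is independent of $X_1$.

Our limit theorems therefore apply to such arrays. Suppose that $Z_{ij}$ consists of $x_j-x_i$ and of pair-level covariates whose unit linear combinations have uniformly bounded conditional moments given either subject. Then again $D_n=d+p/n$.

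Our results do not cover nonsmooth residuals, over-identified equations, or confidence regions for degenerate contrasts. They are asymptotic, and the weights in (3.1) grow quickly with $K$, so finite-sample performance needs separate study.

## Supplementary Material

The proofs avoid the $p$-dimensional Lagrange multiplier of (2.2). Instead, we approximate the root of the reweighted equations by a polynomial in the $n$ weights. We bound this polynomial at random weights by deleting observations, and then pass to all relevant weights by Parseval's identity. The deletion argument is a higher-order form of the leave-one-out method (El Karoui et al. (2013); Ma et al. (2020)). The notation $\prec$ is a moment version of that in Erdős, Knowles and Yau (2013).

### S1. Notation and lemmas

Assume C1–C3. Put
$$\varepsilon=(D_n/n)^{1/2},\qquad\lambda_0=1,\qquad\lambda_j=\varepsilon^2n^j\quad(1\le j\le k).$$
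For large $n$, we have $n^{-1/2}\le\varepsilon\le1$ and $L_j\le\lambda_j\le n^j$, and $\lambda_j$ is nondecreasing. We identify a tuple with its set of entries when using set operations. The letter $a$ denotes a nonrandom unit vector. All bounds are uniform in $a$ and over models with the same constants in the conditions.

Write $\xi\prec r_n$ if $\|\xi\|_s\le C_{s,\eta}n^\eta r_n$ for all $s\ge2$ and $\eta>0$, uniformly in any indices. Such bounds can be added and multiplied, by the inequalities of Minkowski and Hölder. They are preserved under maxima of polynomially many variables, by taking $s$ large. An event is *overwhelming* if its complement has probability $O(n^{-s})$ for every $s$. If $\xi\prec r_n$, then $\{\|\xi\|\le n^\eta r_n\}$ is overwhelming.

Attach to the observations i.i.d. marks $z_1,\ldots,z_n$, uniform on the complex unit circle and independent of the data. Transposition does not involve conjugation. A *coefficient* is an array $f_I=f(X_I,z_I)\in\mathbb C$ with bounded moments.

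We use three basic inequalities. First, let $G$ be a $\mathbb C^p$-valued function of the data and marks that depends on at most $j$ specified observations among $X_i$, $i\in I$. Condition on the marks and the observations outside $I$, and apply C1 to the real and imaginary parts of $G/\|G\|$. Hölder's inequality then gives
$$\|Z_I^\top G\|_s\le C_s\lambda_j^{1/2}\|G\|_{2s}.\tag{S.1}$$
In particular, $\|Z_I\|_s\le C_s\varepsilon n^{k/2}$, and C2 gives $cp\le E(\rho_*\|Z_*\|^2)\le Cn^k$. Also, $\|J\|+\|J^{-1}\|\le C$.

Second, for any set $\mathcal J$ of tuples and complex numbers $y_I$,
$$\Big\|\frac1N\sum_{I\in\mathcal J}Z_Iy_I\Big\|^2\le\Big\|\frac1N\sum_{I\in\mathcal J}Z_IZ_I^\top\Big\|\cdot\frac1N\sum_{I\in\mathcal J}|y_I|^2.\tag{S.2}$$

Third, martingale differences $d_i$ in a Hilbert space satisfy, for $s\ge2$ (Burkholder (1988)),
$$\Big\|\sum_id_i\Big\|_s\le C_s\Big(\sum_i\|d_i\|_s^2\Big)^{1/2}.\tag{S.3}$$

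**Lemma 1.** *Let $f$ be a coefficient and $F=N^{-1}\sum_IZ_If_I-E(Z_*f_*)$. Then $\|F\|_s+\|Z_I^\top F\|_s\le C_s\varepsilon$. Moreover, $a^\top F$ differs from its Hájek projection by at most $C_s/n$ in $L^s$.*

*Proof.* The Hoeffding decomposition of the symmetrized kernel gives
$$F=\sum_{j=1}^k\binom kj\binom nj^{-1}\sum_{|S|=j}h_j(X_S,z_S).$$
Here $h_j$ is completely degenerate. It is a fixed linear combination of conditional expectations of $Z_*f_*$ given at most $j$ arguments. The norm of such a conditional expectation equals the conditional expectation of $\bar u^\top Z_*f_*$, where $u$ is its direction. Hence (S.1) gives $\|h_j\|_s\le C_s\varepsilon n^{j/2}$.

For $B\subset I$, let $F_B$ collect the terms with $S\cap I=B$. Given the arguments in $B$, the $j$th inner sum is completely degenerate of order $j-|B|$. Applying (S.3) $j-|B|$ times, each time grouping by the largest remaining index, gives
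$$\|F_B\|_s\le C_s\sum_jn^{-j}n^{(j-|B|)/2}\varepsilon n^{j/2}\le C_s\varepsilon n^{-|B|/2}.$$
Summing over $B$ bounds $F$. Using (S.1) with $\lambda_{|B|}\le n^{|B|}$ before summing bounds $Z_I^\top F$. Finally, $a^\top h_j$ has bounded moments, so the $j$th term of $a^\top F$ has $L^s$ norm $O(n^{-j/2})$. ∎

Define $\Gamma=N^{-1}\sum_IZ_IZ_I^\top$ and $\Gamma_i=N^{-1}\sum_{I\ni i}Z_IZ_I^\top$, so that $\sum_i\Gamma_i=k\Gamma$.

**Lemma 2.** *If $f_I=f(X_I)\ge0$ has bounded moments, then*
$$\frac1N\sum_If_IZ_IZ_I^\top-E(f_*Z_*Z_*^\top)\prec\varepsilon.$$
*Moreover, $\Gamma\prec1$ and $\Gamma_i\prec\varepsilon^2$.*

*Proof.* We first recall the argument of Rudelson (1999). For independent positive semidefinite $p\times p$ matrices $W_i$, put
$$x=\Big\|\sum_i(W_i-EW_i)\Big\|_s,\qquad\mu=\Big\|\sum_iEW_i\Big\|,\qquad\beta=\big\|\max_i\|W_i\|\big\|_s .$$
Symmetrization and the noncommutative Khintchine inequality give
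$$x\le C(s+\log p)^{1/2}\Big\|\,\big\|\textstyle\sum_iW_i^2\big\|^{1/2}\Big\|_s\le C_s\{\beta(\mu+x)\log n\}^{1/2}.$$
Therefore
$$x\le C_s\{(\beta\mu\log n)^{1/2}+\beta\log n\}.\tag{S.4}$$

Take $k$ disjoint groups of $\lfloor n/k\rfloor$ observations. For disjoint $S,R\subset\{1,\ldots,k\}$, form $W_{S,R}$ from the kernel $fZZ^\top$ as follows. Position $t\in S$ holds one observation from group $t$, position $t\in R$ is averaged over group $t$, and the other positions are integrated out. We claim that $W_{S,R}\prec\lambda_{|S|}$.

For $R=\emptyset$, apply C1 and Hölder's inequality, with $u$ a leading eigenvector of $W_{S,\emptyset}$. Otherwise, choose $t\in R$ and condition on the other groups. Then $W_{S,R}$ is an average of independent copies of $W_{S\cup\{t\},R\setminus\{t\}}$, whose mean is $W_{S,R\setminus\{t\}}$. By (S.4) and induction on $|R|$,
$$W_{S,R}-W_{S,R\setminus\{t\}}\prec(\lambda_{|S|}\lambda_{|S|+1}/n)^{1/2}+\lambda_{|S|+1}/n .$$
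Since $\lambda_{|S|+1}/n\le\lambda_{|S|}$, the claim follows. For $S=\emptyset$, the right side is at most $2\varepsilon$, so $W_{\emptyset,\{1,\ldots,k\}}-E(f_*Z_*Z_*^\top)\prec\varepsilon$.

Averaging over the choice of groups proves the first assertion, and hence $\Gamma\prec1$. Similarly, with $f=1$, $(n/k)\Gamma_i$ is a convex combination of copies of the matrices $W_{\{t\},\{1,\ldots,k\}\setminus\{t\}}$. Thus $\Gamma_i\prec\lambda_1/n=\varepsilon^2$. ∎

We next introduce deletion variables $w\in[0,1]^n$. Put $w_I=\prod_{i\in I}w_i$ and $\partial_B=\prod_{i\in B}\partial/\partial w_i$. The following two classes consist of random polynomials in $w$. For every fixed $r$, the stated bounds are required uniformly over sets $B$ with $0\le|B|\le r$ and over nonrandom $w$ with at most $r$ coordinates different from one.

- The class $\mathcal V$ consists of vectors $F(w)\in\mathbb C^p$ that do not depend on $(X_i,z_i)$ when $w_i=0$, and satisfy $\partial_BF\prec\varepsilon n^{-|B|/2}$.
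- The class $\mathcal S$ consists of scalar arrays $y_I(w)$ that do not depend on $(X_i,z_i)$ when $i\notin I$ and $w_i=0$, and satisfy $\partial_By_I\prec\varepsilon n^{-|B\setminus I|/2}$.

Both classes are closed under addition. The class $\mathcal V$ is closed under multiplication by nonrandom matrices of bounded norm. By Leibniz's rule, $\mathcal S$ is closed under products and under multiplication by coefficients.

**Lemma 3.**

(a) *If $f$ is a coefficient, then $N^{-1}\sum_Iw_IZ_If_I-E(Z_*f_*)\in\mathcal V$.*

(b) *If $F\in\mathcal V$, then $(Z_I^\top F)_I\in\mathcal S$.*

(c) *If $y\in\mathcal S$, then $N^{-1}\sum_Iw_IZ_Iy_I\in\mathcal V$.*

*Proof.* In each case, the requirement at $w_i=0$ is immediate.

(a) Let $B\neq\emptyset$ and $i\in B$. The derivative is a sum over the $O(Nn^{-|B|})$ tuples containing $B$. By (S.2), its squared norm is at most $\|\Gamma_i\|N^{-1}\sum_{I\supset B}|f_I|^2\prec\varepsilon^2n^{-|B|}$. For $B=\emptyset$, use Lemma 1 at $w=(1,\ldots,1)$ and integrate the first derivatives along at most $r$ coordinates.

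(b) Apply the identity $\Phi=\Phi|_{w_i=0}+\int_0^{w_i}\partial_i\Phi$ to $\Phi=\partial_BF$, successively for each $i\in I\setminus B$. This expresses $\partial_BF(w)$ as a sum, over $S\subset I\setminus B$, of integrals of $\partial_{B\cup S}F(w')$, where $w_i'=0$ for $i\in I\setminus(B\cup S)$. The integrand depends on at most $j=|S|+|B\cap I|$ observations in $I$. By (S.1),
$$Z_I^\top\partial_{B\cup S}F(w')\prec n^{j/2}\,\varepsilon n^{-(|B|+|S|)/2}=\varepsilon n^{-|B\setminus I|/2}.$$

(c) Leibniz's rule gives $\partial_B(w_Iy_I)\prec\varepsilon n^{-|B\setminus I|/2}$. For $S\subset B$, there are $O(Nn^{-|S|})$ tuples with $I\cap B=S$. By (S.2) and $\Gamma\prec1$, the squared norm of their contribution is $\prec n^{-|S|}\varepsilon^2n^{-(|B|-|S|)}=\varepsilon^2n^{-|B|}$. ∎

### S2. The reweighted equations

Put $\omega_I(\delta)=1+\sum_{i\in I}\delta_i$ and
$$G_\delta(v)=\frac1N\sum_I\omega_I(\delta)Z_I\psi_I(Z_I^\top v).$$
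Fix an integer $T\ge2(k+1)/\gamma$, so that $\varepsilon^T\le Cn^{-k-1}$. Let $P_I$ be the Taylor polynomial of $\psi_I$ at zero of degree $T$, and let $\tilde G_\delta$ be $G_\delta$ with $P_I$ in place of $\psi_I$. Define
$$v_0(\delta)=0,\qquad v_{t+1}(\delta)=v_t(\delta)+J^{-1}\tilde G_\delta\{v_t(\delta)\},\qquad b_n=Ev_T(0).$$
For $t\le T$, $v_t$ is a polynomial of bounded degree in $\delta$, and so is defined for complex $\delta$ as well. Let
$$\mathcal B=\{\delta\in\mathbb R^n:\|\delta\|\le\log n\},\qquad\mathcal K=\Big\{v\in\mathbb R^p:\max_I|Z_I^\top v|\le M+1\Big\}.$$

**Proposition 1.** *On an overwhelming event $\mathcal E$, for every $\delta\in\mathcal B$, the function $G_\delta$ has exactly one zero $v(\delta)$ in $\mathcal K$. This zero is continuous in $\delta$ and satisfies $\|v(\delta)-v_T(\delta)\|\le\varepsilon n^{-k}$. Furthermore,*
$$1_{\mathcal E}\sup_{\delta\in\mathcal B}\max_I|Z_I^\top v(\delta)|\prec\varepsilon,\tag{S.5}$$
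$$1_{\mathcal E}\sup_{\delta\in\mathcal B}\Big|a^\top\Big\{v(\delta)-b_n-\frac1n\sum_{i=1}^n(1+\delta_i)\varphi_i\Big\}\Big|\prec\varepsilon n^{-1/2}.\tag{S.6}$$

*Proof. Step 1: the iterates at random weights.* In Steps 1 and 2, write $\omega_I=\omega_I(z)$. Since $Ez_i=0$,
$$E\{\omega_*Z_*\psi_*(0)\}=0,\qquad E\{\omega_*\psi_*'(0)Z_*Z_*^\top\}=-J.$$
Define $F_0=0$ and
$$F_{t+1}(w)=F_t(w)+J^{-1}\frac1N\sum_Iw_I\omega_IZ_IP_I\{Z_I^\top F_t(w)\}.$$
Then $F_t(1,\ldots,1)=v_t(z)$. Apply Lemma 3(a) to the constant term of $P_I$, and parts (b) and (c) to its other terms. By induction, $F_t\in\mathcal V$ for $t\le T$. In particular,
$$v_t(z)\prec\varepsilon,\qquad Z_I^\top v_t(z)\prec\varepsilon.\tag{S.7}$$

*Step 2: linearization at random weights.* Put
$$H_t=-\frac1N\sum_Iw_I\omega_IP_I'(Z_I^\top F_t)Z_IZ_I^\top,\qquad r_{t,i}=\frac1N\sum_{I\ni i}w_{I\setminus\{i\}}\omega_IZ_IP_I(Z_I^\top F_t).$$
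Differentiation gives $\partial_iF_{t+1}=J^{-1}(J-H_t)\partial_iF_t+J^{-1}r_{t,i}$. Because $J$ and $H_t$ are symmetric,
$$a^\top\partial_iF_T=\sum_{t=0}^{T-1}g_t^\top r_{t,i},\qquad\text{where }\ g_{T-1}=J^{-1}a,\quad g_{t-1}=J^{-1}(J-H_t)g_t .$$

We claim that $g_t\in\mathcal V$ for $t\le T-2$. With $g=J^{-1}a$, the vector $(J-H_{T-1})g$ is the sum of the vector in Lemma 3(a), for $f_I=\omega_I\psi_I'(0)Z_I^\top g$, and the vector in Lemma 3(c), for
$$y_I=\omega_I\{P_I'(Z_I^\top F_{T-1})-P_I'(0)\}Z_I^\top g.$$
Hence $g_{T-2}\in\mathcal V$. If $g_t\in\mathcal V$, then parts (b) and (c) give $H_tg_t\in\mathcal V$, and so $g_{t-1}\in\mathcal V$. This proves the claim.

There are $kN/n$ tuples containing $i$. For $t\le T-2$, the bound $Z_I^\top g_t\prec\varepsilon$ therefore gives $g_t^\top r_{t,i}\prec\varepsilon/n$. Likewise, $Z_I^\top g\prec1$ and $P_I(Z_I^\top F_{T-1})-P_I(0)\prec\varepsilon$ give $g^\top(r_{T-1,i}-r_{0,i})\prec\varepsilon/n$. Since $g^\top r_{0,i}=a^\top\partial_iF_1$, we obtain
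$$\partial_i\{a^\top(F_T-F_1)\}\prec\varepsilon/n.$$

Let $\xi=a^\top\{v_T(z)-v_1(z)\}$. Integrating over $w_i\in[0,1]$ shows that $\xi$ differs from a variable not involving $(X_i,z_i)$ by a quantity that is $\prec\varepsilon/n$. The $i$th Doob martingale difference of $\xi$ is thus $\prec\varepsilon/n$, and (S.3) gives $\xi-E\xi\prec\varepsilon n^{-1/2}$.

Averaging a polynomial in $z$ gives its value at zero, so $E\xi=a^\top b_n$. The Hájek projection of $v_1(z)$ is $n^{-1}\sum_i(1+z_i)\varphi_i$. By Lemma 1 and $n^{-1}\le\varepsilon n^{-1/2}$,
$$a^\top\Big\{v_T(z)-b_n-\frac1n\sum_i(1+z_i)\varphi_i\Big\}\prec\varepsilon n^{-1/2}.\tag{S.8}$$

*Step 3: from random weights to all weights.* Let $\Pi(\delta)=\sum_\alpha c_\alpha\delta^\alpha$ be a scalar or vector polynomial of degree at most $d$, with coefficients depending only on the data. The monomials $z^\alpha$ are orthonormal, so
$$\|\Pi(\delta)\|^2\le\sum_\alpha\|c_\alpha\|^2\sum_{|\alpha|\le d}\delta^{2\alpha}\le E_z\|\Pi(z)\|^2\sum_{j=0}^d\|\delta\|^{2j}.$$
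Consequently, $\big\|\sup_{\mathcal B}\|\Pi(\delta)\|\big\|_s\le C(\log n)^d\|\Pi(z)\|_s$. Thus (S.7) and (S.8) remain true with $z$ replaced by $\delta$ and a supremum taken over $\mathcal B$.

*Step 4: existence of an exact zero.* In this step, every bound includes a supremum over $\mathcal B$. For a unit vector $u$, we have $\sum_i(u^\top\Gamma_iu)^2\le k\|\Gamma\|\max_i\|\Gamma_i\|$. By the Cauchy–Schwarz inequality and Lemma 2,
$$\Big\|\frac1N\sum_I|\omega_I(\delta)-1|Z_IZ_I^\top\Big\|\le\Big\|\sum_i|\delta_i|\Gamma_i\Big\|\prec\varepsilon.\tag{S.9}$$
Combine this with Lemma 2 for $f_I=-\psi_I'(0)$. There is then a single variable $\zeta\prec1$ such that, for all $\delta\in\mathcal B$ and all real arrays $y$,
$$\Big\|J+\frac1N\sum_I\omega_I(\delta)y_IZ_IZ_I^\top\Big\|\le\zeta\Big\{\varepsilon+\max_I|y_I-\psi_I'(0)|\Big\}.\tag{S.10}$$

Let $y_I$ be the average of $P_I'$ over the segment from $Z_I^\top v_{t-1}$ to $Z_I^\top v_t$. Then $\tilde G_\delta(v_t)$ equals the matrix in (S.10) applied to $J^{-1}\tilde G_\delta(v_{t-1})$. By Step 3, this matrix is $\prec\varepsilon$, and $\tilde G_\delta(v_0)=Jv_1\prec\varepsilon$. Hence
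$$\tilde G_\delta\{v_t(\delta)\}\prec\varepsilon^{t+1},\qquad t\le T.\tag{S.11}$$

Consider the closed ball of radius $\varepsilon n^{-k}$ around $v_T(\delta)$. Since $Z_I\prec n^{k/2}$, the supremum of $\max_I|Z_I^\top v|$ over these balls is $\prec\varepsilon$. Restrict attention to the overwhelming event on which it is at most $1/2$. There, Taylor's theorem, (S.2) and (S.11) give $G_\delta(v_T)\prec\varepsilon^{T+1}\le C\varepsilon n^{-k-1}$.

Now apply (S.10) with $y_I=\psi_I'(Z_I^\top v)$. On an overwhelming event, simultaneously for all $\delta\in\mathcal B$, the map $v\mapsto v+J^{-1}G_\delta(v)$ has Lipschitz constant at most $1/2$ on the ball, and moves its center by at most half the radius. It therefore has a fixed point $v(\delta)\in\mathcal K$ in the ball. The bounds (S.5) and (S.6) follow from Step 3.

*Step 5: uniqueness.* On the convex set $\mathcal K$,
$$-\nabla G_\delta(v)\succeq\frac1N\sum_I\rho_IZ_IZ_I^\top-\max_I\sup_{|t|\le M+1}|\psi_I'(t)|\sum_i|\delta_i|\Gamma_i .$$
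By C2, Lemma 2 and (S.9), on an overwhelming event the right side is at least $(c/2)I_p$ for all $\delta\in\mathcal B$. The zero is therefore unique in $\mathcal K$. Moreover, $(c/2)\|v(\delta)-v(\delta')\|\le\|G_\delta\{v(\delta')\}\|$, which tends to zero as $\delta\to\delta'$. ∎

### S3. Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Take $\delta=0$ and write $v_t=v_t(0)$. The function $-U_n$ is the gradient of a convex function. On $\mathcal E$, its Hessian is positive definite at the root $\theta_0+v(0)$, so this root is unique in $\mathbb R^p$. Lemma 1 gives $\|v_1\|_s\le C_s\varepsilon$, and (S.11) gives $v_T-v_1\prec\varepsilon^2$. Together with (S.5), this proves (i).

The expansion in (ii) is (S.6), and it remains to bound $b_n$. Put $\hat H=-N^{-1}\sum_I\psi_I'(0)Z_IZ_I^\top$. By (S.11), $v_T-v_2\prec\varepsilon^3$. Also,
$$J(v_2-v_1)=(J-\hat H)v_1+\frac1{2N}\sum_IZ_I\psi_I''(0)(Z_I^\top v_1)^2+r,$$
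where $r\prec\varepsilon^3$ by (S.2). Since $Ev_1=0$, we obtain, with $g=J^{-1}a$,
$$a^\top b_n=E\{g^\top(J-\hat H)v_1\}+\tfrac12E\{g^\top Z_*\psi_*''(0)(Z_*^\top v_1)^2\}+O(n^\eta\varepsilon^3).\tag{S.12}$$
By Lemma 1, each of $(J-\hat H)g$, $v_1$ and $Z_*^\top v_1$ has $L^s$ norm $O(\varepsilon)$. For small $\eta$, C3 gives $n^\eta\varepsilon^3=o(\varepsilon^2)$. Thus $|a^\top b_n|\le C\varepsilon^2$ uniformly in $a$.

In case (iii), $v_T$ is $U_n(\theta_0)$ multiplied by a matrix depending only on $x_1,\ldots,x_n$. Since $E\{U_n(\theta_0)\mid x_1,\ldots,x_n\}=0$, we have $b_n=0$. ∎

*Proof of Theorem 2.* Write $\pi_i=(1+e_i)/n$, where $e_i>-1$ and $\sum_ie_i=0$. The pseudo values average to $U_n(\theta)$, and
$$U_{n-1}^{(-i)}(\theta)=\frac n{n-k}\Big\{U_n(\theta)-\frac1N\sum_{I\ni i}Z_I\psi(X_I,Z_I^\top\theta)\Big\}.$$
These facts give the exact identity
$$\sum_i\pi_i\widehat V_i(\theta)=G_\delta(\theta-\theta_0),\qquad\delta=\frac{n-1}{n-k}\,e.$$
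Furthermore,
$$-2\log\prod_in\pi_i=\Lambda(e):=2\sum_i\{e_i-\log(1+e_i)\}.$$
The summands are nonnegative. Hence $\Lambda(e)\le\Lambda_0$ implies $c_0\le1+e_i\le C_0$ for all $i$, and then $\|e\|\le C$, with constants depending only on $\Lambda_0$.

Work on the event that $\mathcal E$ holds and the left side of (S.5) is at most $1/2$. Then $\theta_0+v(\delta)\in\Theta_n\subset\theta_0+\mathcal K$ for $\delta\in\mathcal B$. Thus $\theta_0+v(\delta)$ is the only solution of the weighted equations in $\Theta_n$. Define
$$f(e)=n^{1/2}\Sigma_n^{-1/2}A\{v(\delta)-v(0)\},\qquad x=n^{1/2}\Sigma_n^{-1/2}(\beta-A\hat\theta),$$
so that $Q_n(\beta)=\|x\|^2$. For large $n$,
$$\min\{\ell(\beta),\Lambda_0\}=\min\big[\inf\{\Lambda(e):\delta\in\mathcal B,\ f(e)=x\},\ \Lambda_0\big].\tag{S.13}$$

By C4, $n^{-1/2}\Sigma_n^{-1/2}A\varphi_i\prec n^{-\gamma'/2}$, so these vectors satisfy Lindeberg's condition. Put $y_i=n^{-1/2}\Sigma_n^{-1/2}A(\varphi_i-\bar\varphi)$. Then $\sum_iy_i=0$ and
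$$n^{1/2}\Sigma_n^{-1/2}A\bar\varphi\xrightarrow{d}N(0,I_q),\qquad\sum_iy_iy_i^\top\xrightarrow{p}I_q,\qquad\max_i\|y_i\|\xrightarrow{p}0.\tag{S.14}$$
Since $\varepsilon\|\Sigma_n^{-1/2}\|\le Cn^{-\gamma'/2}$, (S.6) gives
$$f(e)=\sum_ie_iy_i+o_p(1),\tag{S.15}$$
uniformly over bounded $\|e\|$.

*Upper bound.* Let $\|x\|^2\le\Lambda_0$. For $\|u-x\|\le1$, put $e_i(u)=y_i^\top u$. By (S.14) and (S.15), the continuous map $u\mapsto u+x-f\{e(u)\}$ takes values within $o_p(1)$ of $x$, uniformly in $x$ and $u$. Brouwer's theorem gives a fixed point $u=x+o_p(1)$. At this point, $f\{e(u)\}=x$ and $\Lambda\{e(u)\}=\|x\|^2+o_p(1)$.

*Lower bound.* Let $\Lambda(e)\le\Lambda_0$ and $f(e)=x$. By (S.15), $\|x\|$ is bounded by a constant with probability tending to one. For $t<1$ and $e_i>-1$,
$$e_i-\log(1+e_i)\ge te_i+t+\log(1-t).$$
Use this with $t=y_i^\top x$ and sum over $i$. Uniformly in such $e$,
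$$\Lambda(e)\ge2x^\top\sum_ie_iy_i-\{1+o_p(1)\}\sum_i(y_i^\top x)^2=\|x\|^2+o_p(1).$$

These two bounds and (S.13) prove (2.4). The noncentral limit follows from Theorem 1(ii) and (S.14), and the equivalence with $\nu_n\to0$ follows by taking subsequences. In case (a), $\nu_n\le CD_n^2/n\to0$. In case (b), $\nu_n=0$.

*The global profile.* Let $k\le2$ and $|\psi|+|\partial\psi/\partial t|\le C$. It suffices to show that $v(\delta)$ is the only zero of $G_\delta$ in $\mathbb R^p$ whenever $\Lambda(e)\le\Lambda_0$. If $k=1$, every $\omega_I$ is at least $c_0$. If $k=2$ and $n$ is large, then $\omega_I\ge c_0/2$ unless both indices in $I$ have $e_i<-c_0/4$. Since $\|e\|\le C$, there are boundedly many such exceptional pairs, and their weights are bounded.

Suppose that $v(\delta)+u$ is also a zero. Put $t_I=Z_I^\top u$, $\bar t=\max_I|t_I|$ and
$$d_I=t_I\big[\psi_I\{Z_I^\top v(\delta)\}-\psi_I\{Z_I^\top v(\delta)+t_I\}\big].$$
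Monotonicity, C2 and the bounds on $\psi$ give
$$\frac{\rho_It_I^2}{\max(1,\bar t)}\le d_I\le\frac{C\bar t^{\,2}}{\max(1,\bar t)}.$$
Since $\sum_I\omega_Id_I=0$, Lemma 2 yields, on an overwhelming event not depending on $e$ or $u$,
$$0\ge\frac{c_0}2\sum_I\rho_It_I^2-C\bar t^{\,2}\ge\Big(c'N-C\max_I\|Z_I\|^2\Big)\|u\|^2$$
for some $c'>0$. As $\max_I\|Z_I\|^2\prec\varepsilon^2N$, this forces $u=0$. ∎

### S4. Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Keep the model attached to $n$ fixed, and let the sample size $m$ vary. Put $m_0=\lceil n^{1-1/K}\rceil$ and $\gamma_0=\gamma-k/K>0$. For $m_0\le m\le n$,
$$\sum_{j=1}^kL_jm^{-j}\le\varepsilon^2(n/m)^k\le Cm^{-\gamma_0}.$$
Thus C1–C3 hold at sample size $m$, with exponent $\gamma_0$. Choose $T\ge2(k+1)/\gamma_0$, and let $b(m)=Ev_T(0)$ at that sample size. By the proof of Theorem 1, $\|b(m)\|\le C$ throughout this range.

The variable $a^\top v_T(0)$ is a polynomial, of degree at most $d=d(T)$, in the entries of the U-statistics with kernels $\psi_I^{(j)}(0)Z_I^{\otimes(j+1)}$, $j\le T$. Its coefficients do not depend on $m$. It vanishes when these U-statistics are replaced by their means, because the iteration then stays at zero.

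Write $(m)_r=m(m-1)\cdots(m-r+1)$. Expand a product of $d'\le d$ such U-statistics according to the pattern of coincidences among the indices. Its expectation is a linear combination, with coefficients not depending on $m$, of the ratios $(m)_r/\{(m)_k\}^{d'}$ for $r\le kd'$. The coefficient for $r=kd'$ is the product of the means. Consequently,
$$\{(m)_k/m^k\}^d\,a^\top b(m)=\Pi(m_0/m)$$
for a polynomial $\Pi$ of degree at most $kd$ with $\Pi(0)=0$.

For large $n$, we may take $m=m_0,2m_0,\ldots,(kd+1)m_0$. Thus $\Pi$ is bounded at $kd+1$ fixed distinct points, and its coefficients $\Pi_r$ are bounded. Since $(m_0/n)^K=O(1/n)$ and $(m_j)_k/m_j^k=1+O(1/n)$,
$$a^\top b(m_j)=\sum_{r=1}^{K-1}\Pi_r(m_0/m_j)^r+O(1/n),\qquad j=1,\ldots,K.$$
The $c_j$ are the Lagrange weights for extrapolation from the points $1/m_j$ to zero. They are bounded, sum to one, and satisfy $\sum_jc_jm_j^{-r}=0$ for $1\le r<K$. Hence $\sum_jc_ja^\top b(m_j)=O(1/n)$.

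Apply (S.6) with $\delta=0$ in each block. The blocks at level $j$ omit fewer than $j$ observations, so the average of $a^\top\varphi_i$ over them differs from $a^\top\bar\varphi$ by a quantity that is $\prec1/n$. Therefore, for an overwhelming event $\mathcal E'$ not depending on $a$,
$$1_{\mathcal E'}\,a^\top(\tilde\theta-\theta_0-\bar\varphi)\prec\varepsilon n^{-1/2}.$$
Maximizing over the $p\le Cn^k$ coordinate vectors proves the first assertion. Under C4, (S.14) gives the normal limit. Because (2.4) is uniform in $\beta$, it applies at the random argument in (3.1), where
$$Q_n(\beta+A\hat\theta-A\tilde\theta)=n\|\Sigma_n^{-1/2}(A\tilde\theta-\beta)\|^2.$$
The remaining assertions follow. ∎

*Proof of Theorem 4.* Rosenthal's inequality gives $\|\bar\varphi_l\|_s\le C_s(\sigma_nn^{-1/2}+n^{1/s-1})$ for every $s\ge2$. Hence $\max_l|\bar\varphi_l|\prec\sigma_nn^{-1/2}+n^{-1}$. By Theorem 3, $\max_l|\tilde\theta_l-\theta_{0l}|=o_p(\tau_n)$, and so $P(\hat{\mathcal A}=\mathcal A_0)\to1$.

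Deleting the covariates outside $\mathcal A_0$ leaves $Z_I^\top\theta_0$ unchanged, and preserves the moment equation and C1–C3. On $\{\hat{\mathcal A}=\mathcal A_0\}$, the refitted statistics coincide with those of this submodel. ∎

### S5. Proofs of Theorems 5 and 6

*Proof of Theorem 5.* Let $X_i=(Y_i,\xi_{i2},\ldots,\xi_{ip})$ consist of independent symmetric signs. Put $Y_I=\sum_{i\in I}Y_i$ and
$$\psi(X_I,t)=Y_I-t,\qquad Z_{I1}=1,\qquad Z_{Il}=(1+Y_I)\prod_{i\in I}\xi_{il}\quad(l\ge2).$$
Then $\theta_0=0$ and $J=\operatorname{diag}(1,k+1,\ldots,k+1)$. Given fewer than $k$ members of a tuple, the products of signs are still independent symmetric signs. Khintchine's inequality gives C1 with $L_j=1$ for $j<k$ and $L_k=p$. For $A=(1,0,\ldots,0)$, we have $A\varphi_i=kY_i$ and $\Sigma_n=k^2$. Thus C1–C4 hold.

In (S.12), take $a=A^\top$. The second term is zero, and
$$g^\top(J-\hat H)v_1=-\frac1{k+1}\sum_{l=2}^p\Big(\frac1N\sum_IZ_{Il}\Big)\Big(\frac1N\sum_IZ_{Il}Y_I\Big).$$
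Products from tuples with different index sets have mean zero, and $E\{(1+Y_*)^2Y_*\}=2k$. Therefore
$$Ab_n=-\frac{2k(p-1)}{k+1}\binom nk^{-1}+o(\varepsilon^2).$$
If $\kappa>0$, then $\varepsilon^2\sim p/n^k$, and $\nu_n=n(Ab_n)^2/k^2\to4(k!)^2\kappa^2/(k+1)^2$. If $\kappa=0$, then $D_n=o(n^{1/2})$. In both cases, Theorem 2 completes the proof. ∎

*Proof of Theorem 6.* We use Assouad's method. Let $X_i\in\{-1,1\}^p$ have independent coordinates with means $\mu_l\in\{0,n^{-1/2}\}$. Put $Z_{Il}=\prod_{i\in I}X_{il}$ and $\psi(X_I,t)=1-t$.

Given $j$ members of the tuple, and a vector $u$ with $\|u\|\le1$ depending on them, the conditional mean of $u^\top Z_*$ is at most $(p/n^{k-j})^{1/2}$ in absolute value. The centered part has bounded moments, by Hoeffding's inequality. Hence C1 holds with $L_j=1+p/n^{k-j}$ for $j\ge1$, and $p/n^{k-1}\le D_n\le2kp/n^{k-1}$.

Let $m=(\mu_l^k)_{l\le p}$ and $\Delta=\operatorname{diag}(1-m_l^2)$. Then $\|m\|\le1$, $J=\Delta+mm^\top\succeq I_p/2$, and
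$$\theta_0=J^{-1}m=\frac{\Delta^{-1}m}{1+m^\top\Delta^{-1}m}.$$
Thus C2 holds. Moreover, $\theta_{0l}=0$ if $\mu_l=0$, and $\theta_{0l}\ge n^{-k/2}/3$ otherwise.

Give the $\mu_l$ independent uniform priors on their two values. Only $(X_{1l},\ldots,X_{nl})$ carries information about $\mu_l$. Its law under $\mu_l=n^{-1/2}$ has Kullback–Leibler divergence at most $n\log(1+1/n)\le1$ from its law under $\mu_l=0$. By Pinsker's inequality, every test of $\mu_l$ has Bayes error at least $(1-2^{-1/2})/2>1/7$.

Apply this to the tests $1(\check\theta_l>n^{-k/2}/6)$. Their expected proportion of errors is at least $1/7$, so with probability at least $1/14$ they make at least $p/14$ errors. Each error contributes at least $n^{-k}/36$ to $\|\check\theta-\theta_0\|^2$. Since $p/n^k\ge D_n/(2kn)$, the theorem follows. ∎

## References

Burkholder, D. L. (1988). Sharp inequalities for martingales and stochastic integrals. *Astérisque* **157–158**, 75–94.

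Chang, J., Chen, S. X., Tang, C. Y. and Wu, T. T. (2021). High-dimensional empirical likelihood inference. *Biometrika* **108**, 127–147.

Chang, W. and Kuchibhotla, A. K. (2026). Sharp debiasing for smooth functional estimation in Banach spaces. arXiv:2604.01470.

Chen, S. X., Peng, L. and Qin, Y. L. (2009). Effects of data dimension on empirical likelihood. *Biometrika* **96**, 711–722.

Chiang, H. D., Kato, K. and Sasaki, Y. (2023). Inference for high-dimensional exchangeable arrays. *Journal of the American Statistical Association* **118**, 1595–1605.

De Neve, J. and Thas, O. (2015). A regression framework for rank tests based on the probabilistic index model. *Journal of the American Statistical Association* **110**, 1276–1283.

Dhaene, G. and Jochmans, K. (2015). Split-panel jackknife estimation of fixed-effect models. *The Review of Economic Studies* **82**, 991–1030.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. *Proceedings of the National Academy of Sciences* **110**, 14557–14562.

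Erdős, L., Knowles, A. and Yau, H.-T. (2013). Averaging fluctuations in resolvents of random band matrices. *Annales Henri Poincaré* **14**, 1837–1926.

Fan, Y., Han, F., Li, W. and Zhou, X.-H. (2020). On rank estimators in increasing dimensions. *Journal of Econometrics* **214**, 379–412.

Graham, B. S., Niu, F. and Powell, J. L. (2021). Minimax risk and uniform convergence rates for nonparametric dyadic regression. arXiv:2012.08444.

Guo, W., Toulis, P. and Wang, Y. (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *The Annals of Statistics* **37**, 1079–1111.

Jing, B.-Y., Yuan, J. and Zhou, W. (2009). Jackknife empirical likelihood. *Journal of the American Statistical Association* **104**, 1224–1232.

Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

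Leng, C. and Tang, C. Y. (2012). Penalized empirical likelihood and growing dimensional general estimating equations. *Biometrika* **99**, 703–716.

Li, Z., Xu, J., Zhao, N. and Zhou, W. (2023). Penalized jackknife empirical likelihood in high dimensions. *Statistica Sinica* **33**, 1219–1232.

Li, Z., Xu, J. and Zhou, W. (2016). On nonsmooth estimating functions via jackknife empirical likelihood. *Scandinavian Journal of Statistics* **43**, 49–69.

Lin, L., Su, F., Mou, W., Ding, P. and Wainwright, M. J. (2024). When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators. arXiv:2411.02909.

Ma, C., Wang, K., Chi, Y. and Chen, Y. (2020). Implicit regularization in nonconvex statistical estimation. *Foundations of Computational Mathematics* **20**, 451–632.

Matsushita, Y. and Otsu, T. (2021). Jackknife empirical likelihood: Small bandwidth, sparse network and high-dimensional asymptotics. *Biometrika* **108**, 661–674.

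Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75**, 237–249.

Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *The Annals of Statistics* **16**, 356–366.

Rudelson, M. (1999). Random vectors in the isotropic position. *Journal of Functional Analysis* **164**, 60–72.

Schucany, W. R., Gray, H. L. and Owen, D. B. (1971). On bias reduction in estimation. *Journal of the American Statistical Association* **66**, 524–533.

Shen, X. and Xu, L. (2026). An improved dimensional growth rate for empirical likelihood. arXiv:2612.22418.

Thas, O., De Neve, J., Clement, L. and Ottoy, J.-P. (2012). Probabilistic index models. *Journal of the Royal Statistical Society: Series B* **74**, 623–671.
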